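# The Limits of Lifted Inference with Sparsity Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted first-order model counting (WFOMC) for $\mathbf C^2$, two-variable logic with counting quantifiers, remains polynomial in the domain size when one binary relation is required to be a tree [1]. Trees belong to a classical family of graphs defined by edge counts. Given a cutoff $t$, a graph on $n$ vertices is *$(k,\ell)$-sparse* if any $s\ge t$ vertices span at most $ks-\ell$ edges, and *tight* if in addition it has $kn-\ell$ edges. We show that tractability in this family ends at $\ell=2k$. For all integers $k\ge2$ and $\ell>2k$, and every cutoff under which all forests are sparse, we construct a $\mathbf C^2$ sentence whose unweighted model count is $\#\mathsf P_1$-complete under either axiom. The bound is sharp: for $0\le\ell\le2k$ and the usual cutoff $t=3$, both axioms admit polynomial-time WFOMC.

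## 1. Introduction

*First-order model counting* (FOMC) asks how many models a sentence has on the domain $[n]=\{1,\dots,n\}$. Its weighted version, WFOMC, underlies exact inference in statistical-relational models and expresses many problems of labelled enumeration. For a fixed sentence, WFOMC takes time polynomial in $n$ in two-variable logic [2, 3], even with counting quantifiers [4]. With three variables it can be hard for $\#\mathsf P_1$, the counting class for unary inputs [5].

Van Bremen and Kuželka [1] showed that $\mathbf C^2$ stays tractable when a binary relation must form a tree, and asked which other axioms can be added. A tree is a graph with $n-1$ edges in which any $s$ vertices span at most $s-1$ edges. Replacing $s-1$ by $ks-\ell$ gives the *$(k,\ell)$-tight* graphs [6]. The pair $(k,k)$ describes unions of $k$ edge-disjoint spanning trees, and $(2,3)$ describes the minimally rigid graphs in the plane. The pair $(d,\binom{d+1}2)$ is Maxwell's necessary condition for minimal rigidity in $\mathbb R^d$ [7].

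In this paper, we determine how far the tree axiom extends along this family. Our main result is a lower bound: once $\ell>2k$, model counting is $\#\mathsf P_1$-complete for a fixed $\mathbf C^2$ sentence, without weights or cardinality constraints. We assume only that the cutoff below which sets are exempt is large enough for all forests to satisfy the count. To show that the bound cannot be improved, we also give a short algorithm for $\ell\le2k$ with the usual cutoff.

The threshold comes from what happens when two minimal violations of the count share an edge. If $\ell\le2k$, their union is again a violation. If $\ell>2k$, it need not be, and a long chain of violations can be very sparse overall. We use such chains to force neighbouring vertices to carry equally many pendant vertices. These numbers serve as coordinates, and the coordinates force a grid.

## 2. Related Work

Several axioms have been shown tractable since [1], including linear order [8] and acyclicity, connectedness and forests [9]. Kuang et al. [10] unified these through graph polynomials, and settled the question in [1] about Tutte polynomials of block-structured graphs. Zou et al. [11] generalize trees in another direction, by counting graphs of bounded treewidth with any monadic second-order property. The classes studied here have unbounded treewidth when $k\ge2$.

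The closest lower bounds are those of Kuang et al. [12] (see also [13]), who prove hardness for two linear orders and for two acyclic relations. We reduce from their tiling problem. Kuželka [14] proves hardness for two variables with a unary function symbol. These constructions build a grid from orders or function terms. A sparsity axiom concerns one symmetric relation and is preserved by deleting edges, so it cannot directly demand any configuration. We know of no earlier lower bound for such axioms.

Some of our tools are borrowed. The calculus of strong subsets in Section 3.3 is a strict form of Hrushovski's predimension calculus [15]. Cancelling unwanted models with a weight of $-1$ is the idea behind Skolemization for WFOMC [3], and we simulate that weight modulo a power of two. The algorithm uses the connectedness of terms in the logarithm of a partition function, as in the finite lattice method of statistical physics [16].

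## 3. Background

### 3.1. First-order Logic

We use function-free logic and the notation of [1]. The number of models of $\phi$ on $[n]$ is $\mathsf{FOMC}(\phi,n)$. In $\mathsf{WFOMC}(\phi,n,w,\bar w)$, each model is weighted by a product of rational factors: $w(P)$ for each true ground atom of a predicate $P$, and $\bar w(P)$ for each false one. A *cardinality constraint* bounds the number of true atoms of a predicate. A sentence is *domain-liftable* if its WFOMC is computable in time polynomial in $n$. Hardness refers to polynomial-time Turing reductions.

### 3.2. Data Complexity of WFOMC

We need one known reduction and one known hard problem.

**Theorem 1** ([3, 4]; see [1, Lemma 2] and [12, Lemma 2.3]). *WFOMC for a $\mathbf C^2$ sentence with cardinality constraints and an axiom on a relation $R$ reduces in polynomial time to WFOMC for a sentence $\forall x\forall y:\psi(x,y)$ with the same axiom. Here $\psi$ is quantifier-free and the weights are part of the oracle input.*

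**Theorem 2** ([12, Lemma 3.2]). *There are a finite tile set $\Sigma$, horizontal and vertical compatibility relations, and tiles $\sigma_1,\dots,\sigma_4$ for which the following is $\#\mathsf P_1$-hard. Given $p,q\ge1$ in unary, compute the number $\tau(p,q)$ of tilings of the square of side $N=p+q+2$ whose first row is $\sigma_1\sigma_2\sigma_3^p\sigma_4^q$.*

### 3.3. Graph Theory

#### 3.3.1. Sparsity

Graphs are finite and simple, and we identify a vertex set with the subgraph it induces. Fix integers $k\ge1$, $\ell\ge0$ and $t\ge3$. For a vertex set $X$ spanning $e(X)$ edges, put
$$\delta(X)=k|X|-e(X).$$

**Definition 1.** *A graph on the vertex set $V$ is sparse if $\delta(X)\ge\ell$ whenever $|X|\ge t$. It is tight if also $\delta(V)=\ell$. The axioms $\mathsf{Sparse}_{k,\ell,t}(R)$ and $\mathsf{Tight}_{k,\ell,t}(R)$ state that $R$ is symmetric and antireflexive, and that its graph is sparse or tight, respectively.*

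For $\ell\le2k$, the cutoff $t=3$ gives the usual notion. In particular, $\mathsf{Tight}_{1,1,3}$ is the tree axiom. A nonempty forest $X$ satisfies
$$\delta(X)\ge(k-1)|X|+1, \tag{1}$$
with equality for trees. So all forests are sparse exactly when $(k-1)t\ge\ell-1$. If this fails, the axiom is degenerate, because every component of a sparse graph then has fewer than $t$ vertices.

#### 3.3.2. Strong Subsets

**Definition 2.** *For vertex sets $P\subseteq Q$, we say that $P$ is strong in $Q$, written $P\prec Q$, if $\delta(X)>\delta(X\cap P)$ for every $X\subseteq Q$ with $X\not\subseteq P$.*

We use three rules.

- **(S1)** The relation $\prec$ is transitive.
- **(S2)** If $Q\cap Q'\prec Q'$ and no edge joins $Q\setminus Q'$ to $Q'\setminus Q$, then $Q\prec Q\cup Q'$.
- **(S3)** If $k\ge2$ and $z$ has at most one neighbour in $P$, then $P\prec P\cup\{z\}$.

Rules (S1) and (S3) are immediate. Rule (S2) follows from the identity
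$$\delta(X)-\delta(X\cap Q)=\delta(X\cap Q')-\delta(X\cap Q\cap Q')\qquad(X\subseteq Q\cup Q').$$

#### 3.3.3. Expanders

A random regular graph has girth at least $g$ with probability bounded away from zero [17], and is an expander with probability tending to one [18]. This gives the following.

**Theorem 3** ([17, 18]). *For every $k\ge2$ there is $\varepsilon>0$ such that, for every $g$, there are arbitrarily large $2k$-regular graphs of girth at least $g$ in which at least $\varepsilon|X|$ edges leave each set $X$ of at most half the vertices.*

## 4. Approach

In Sections 4.1–4.5 we fix
$$k\ge2,\qquad \ell>2k,\qquad (k-1)t\ge\ell-1.$$
Call a vertex set *dense* if it contains a cycle and has $\delta<\ell$. By (1), a graph without dense sets is sparse.

We first construct a minimal dense graph (Lemmas 1 and 2) and glue copies of it into a fixed template (Lemma 3). A $\mathbf C^2$ sentence can say that a graph looks locally like the template, but cannot say that the copies close up. We show that sparsity detects exactly the copies that do (Lemma 4), and that tightness does the same after padding (Lemma 5). We then use this to count tilings (Theorem 4). Section 4.6 gives the matching upper bound.

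### 4.1. Blocks

**Definition 3.** *An $r$-block is a connected graph of maximum degree at most $2k$ whose vertex set has $\delta=r$, and in which every proper subset containing a cycle has $\delta>r$.*

By (1), every nonempty subset $X$ of an $r$-block satisfies
$$\delta(X)\ge\min(|X|+1,\ r). \tag{2}$$

**Lemma 1.** *For all $r\ge1$ and $g$, there are arbitrarily large $r$-blocks of girth at least $g$.*

*Proof.* Take a large graph $G_0$ from Theorem 3, on the vertex set $V$, with girth at least $g$ and greater than $2r/\varepsilon$. Write $\delta_0$ for $\delta$ in $G_0$. By regularity, $\delta_0(X)$ is half the number of edges leaving $X$, so $\delta_0(X)=\delta_0(V\setminus X)$. Delete a matching of $r$ edges. Then $\delta(V)=r$.

Let $X$ be a proper subset containing a cycle, and let $Y=V\setminus X$. If $Y$ contains a cycle of $G_0$, both sets have more than $2r/\varepsilon$ vertices, so $\delta(X)\ge\delta_0(X)>r$. Otherwise $\delta_0(X)=\delta_0(Y)\ge|Y|+1$. At least $r-|Y|$ deleted edges lie inside $X$, so again $\delta(X)>r$.

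A large graph with $k|V|-r$ edges contains a cycle. If it were disconnected, one component would have $\delta>r$ and the others $\delta>0$, contradicting $\delta(V)=r$. □

Fix an $(\ell-1)$-block $F$ with girth at least $\ell+2$ and at least $\max(t,2\ell)$ vertices. Part 2 of the next lemma is where we need $\ell>2k$.

**Lemma 2.** *Let $P$ consist of one vertex or two adjacent vertices of $F$. Then:*

1. *every proper subset of $F$ with at least $\ell$ vertices has $\delta\ge\ell$;*
2. *$P\prec F$;*
3. *$F\setminus P$ is connected.*

*Proof.* Part 1 follows from (1) and Definition 3.

Sets of size 0, 1 and 2 have $\delta=0$, $\delta=k$ and $\delta\ge2k-1$ respectively, with equality for an edge. Larger sets have $\delta\ge\min(3k-2,\ell-1)\ge2k$. This gives part 2.

Suppose that $F\setminus P$ splits into nonempty sets $Y_1,Y_2$ with no edge between them and $|Y_1|\ge|Y_2|$. Part 2 and (S2) give $Y_1\cup P\prec F$, so $\delta(Y_1\cup P)<\ell-1$. Since $|Y_1\cup P|\ge\ell$, this contradicts part 1. □

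### 4.2. The Template

Let $\Lambda$ consist of two cycles of length $L=\ell+4$, numbered 1 and 2, that share a single vertex $o$. Direct each cycle, starting and ending at $o$. The directions are only for bookkeeping. The vertices of $\Lambda$ are *hubs*. Form $\Lambda^+$ by attaching to each hub $u$ two pendant vertices $u^1,u^2$, its *tokens* of colours 1 and 2.

For each arc $uv$ of $\Lambda$ and each colour $c$, we add a *link* $K$ as follows. Put $m=4k$, $a_0=u^c$ and $b_0=v^c$. Attach new pendant vertices $a_1,\dots,a_m$ to $u$ and $b_1,\dots,b_m$ to $v$. Consider the $2m+1$ paths
$$a_0ua_1,\ \dots,\ a_{m-1}ua_m,\qquad a_muvb_m,\qquad b_mvb_{m-1},\ \dots,\ b_1vb_0.$$
For each of them, take a new copy of $F$ and identify a path of the same length in that copy with the given path.

The copies $B_1,\dots,B_{2m+1}$ are called *bodies*, and $K$ is their union. The identified path is the *spine* of its body, and the other vertices of the body are *interior*. By the girth of $F$, bodies are induced subgraphs.

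The link meets $\Lambda^+$ in the path $T=\{a_0,u,v,b_0\}$, and all neighbours of $K\setminus T$ lie in $K$. The *template* $\Gamma$ is $\Lambda^+$ together with all the links.

**Lemma 3.** *We have $\emptyset\prec\Lambda\prec\Gamma$. Moreover, if $X\subseteq\Gamma$ and $\delta(X)<\ell$, then $X\cap\Lambda$ is a forest, and any body $B$ with $|X\cap B|\ge\ell$ equals $X$.*

*Proof.* Consider a link $K$. A union of consecutive bodies meets the next body, at either end, in a single edge, and there are no further edges between them. Lemma 2 and (S2) make the union strong in the enlarged union. This has two consequences:

- Each body, and each edge of a body, is strong in every union of consecutive bodies that includes that body.
- For $Y\subseteq K$, the value $\delta(Y)$ is at least the number of bodies whose interior meets $Y$. This follows from the chain $\emptyset\prec B_1\prec B_1\cup B_2\prec\cdots$.

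We claim that $T\prec K$. Let $Y\subseteq K$ with $Y\not\subseteq T$. If $Y$ meets the interiors of $m$ bodies, then $\delta(Y)\ge4k>\delta(Y\cap T)$. Otherwise $Y$ misses the interiors of some $B_i$ and $B_j$ with $i<m+1<j$. It therefore lies in the union of
$$K_1=\{a_0,u\}\cup\bigcup_{h<i}B_h,\qquad K_2=\bigcup_{i<h<j}B_h,\qquad K_3=\{v,b_0\}\cup\bigcup_{h>j}B_h.$$
These sets meet $T$ in the edges $a_0u$, $uv$ and $vb_0$, which are strong in them. The sets $K_h\setminus T$ are disjoint and mutually non-adjacent, and each is adjacent to $T$ only through its own edge. Three applications of (S2) give $T\prec K_1\cup K_2\cup K_3$, which proves the claim.

By (S3) and (S2), we now have $\Lambda\prec\Lambda^+\prec\Lambda^+\cup K\prec\Gamma$ for every link $K$. A nonempty set $Y\subseteq\Lambda^+$ spans at most $|Y|+1$ edges. So either it is a forest and $\delta(Y)\ge|Y|+1$, or it contains a cycle and $\delta(Y)\ge L-1>\ell$. In particular $\emptyset\prec\Lambda$.

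Suppose that $\delta(X)<\ell$. Then $\delta(X\cap\Lambda^+)<\ell$, so $X\cap\Lambda^+$ is a forest with at most $\ell-2$ vertices. Let $B$ be a body of a link $K$ with $|X\cap B|\ge\ell$.

The set $W=(X\cap\Lambda^+)\cup T$ has fewer than $L$ vertices, so it is a forest. It can be grown from its subtree $T$ using (S3). Hence $T\prec W$, and so $B\prec K\prec K\cup W$. The set $X'=X\cap(\Lambda^+\cup K)$ lies in $K\cup W$, which gives
$$\ell-1\ge\delta(X)\ge\delta(X')\ge\delta(X\cap B)\ge\ell-1.$$
Equality holds throughout. By strongness $X\subseteq B$, and by Lemma 2(1) $X=B$. □

### 4.3. Unfoldings

**Definition 4.** *An unfolding is a graph $G$ with a homomorphism $\pi:G\to\Gamma$ of the following kind. Call $\pi(x)$ the type of $x$, and call $x$ a hub if its type is one. Each non-hub has at most one neighbour of each type, and each hub has at most one neighbour of each hub type. A copy of a body $B$ is a subset of $G$ that $\pi$ maps isomorphically onto $B$.*

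Note that hubs may have unbounded degree.

**Lemma 4.** *Every dense set in an unfolding is a copy of a body.*

*Proof.* Let $S$ be dense. Let $n_a$ be its number of vertices of type $a$, and put $X_i=\{a:n_a\ge i\}$.

Over an edge $ab$ of $\Gamma$ joining two hubs or two non-hubs, $S$ has at most $\min(n_a,n_b)$ edges. Over an edge joining a non-hub $a$ to a hub $u$, it has at most $n_a$ edges, and none if $n_u=0$. Summing these bounds gives
$$\delta(S)\ge\delta(X_1)+\sum_{i\ge2}\Big(\delta(X_i\cap\Lambda)+\delta(X_i\cup\Lambda)-\delta(\Lambda)\Big). \tag{3}$$
Since $\emptyset\prec\Lambda\prec\Gamma$, each summand with $X_i\ne\emptyset$ is positive. Hence $\delta(X_1)<\ell$, and Lemma 3 applies to $X_1$.

Take a cycle in $S$. If it consisted of hubs, its image would be a closed non-backtracking walk in the forest $X_1\cap\Lambda$. So it contains a non-hub, whose two neighbours on the cycle have distinct types. A non-hub of $\Gamma$ that is not interior has only one non-interior neighbour. Thus the cycle contains a vertex whose type is interior to some body $B$.

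Follow the cycle from this vertex in both directions until the types reach the spine of $B$, or the cycle is exhausted. The image is a non-backtracking walk in $B$. Either it contains a cycle, or it forms one together with at most two further spine vertices. As $F$ has girth at least $\ell+2$, we get $|X_1\cap B|\ge\ell$, and so $X_1=B$.

Now $\delta(X_1)=\ell-1$, so (3) forces $X_2=\emptyset$ and $\delta(S)=\delta(B)$. Thus $S$ is a copy of $B$. □

### 4.4. Completions

We next pad an unfolding so that it has the number of edges required of a tight graph.

First we assign each edge of $\Gamma$ to one of its ends, its *owner*, so that no vertex owns more than $k$ edges. Arcs of $\Lambda$ go to their tails, and every other edge goes to a non-hub end. Hall's theorem allows this: for a set $X$ of non-hubs, $\delta(X\cup\Lambda)\ge\delta(\Lambda)$ says that at most $k|X|$ edges meet $X$. An unfolding inherits the assignment, and its vertices also own at most $k$ edges each.

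Using Lemma 1, fix two more graphs:

- an $\ell$-block $A$ with distinct vertices $\alpha_1,\dots,\alpha_{2\ell}$;
- a $2\ell$-block $D$ with vertices $z_0,\dots,z_{2\ell}$ at pairwise distance at least $2\ell$.

The vertices $z_j$ exist in any large enough block, because degrees are bounded.

**Definition 5.** *Let $G$ be an unfolding and $s=k|G|$. A completion of $G$ is built from the disjoint union of $G$, $A$ and an $s$-fold cover of $D$. The cover has $s$ vertices over each vertex of $D$ and a perfect matching over each edge. Two kinds of edges are added:*

1. *For $j\ge1$, every vertex over $z_j$ is joined to $\alpha_j$.*
2. *The vertices over $z_0$, called ports, are put in bijection with the pairs $(x,i)\in G\times[k]$. Port $(x,i)$ is joined to $x$ if $x$ owns fewer than $i$ edges of $G$.*

**Lemma 5.** *A completion of $G$ is tight if $G$ contains no copy of a body. Otherwise it is not sparse.*

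*Proof.* A copy of a body has at least $t$ vertices and $\delta=\ell-1$, which gives the second statement.

Let each $x\in G$ also own its edges to ports, so that it owns exactly $k$ edges. The cover has $\delta=2\ell s$ and sends $2\ell s$ edges to $A$. Hence the whole completion has $\delta=\delta(A)=\ell$. By Lemma 4, it remains to show that a dense set $S$ in the completion yields one in $G$.

Split $S$ into its parts $S_G$, $S_A$ and $S_D$. Let $Y_i$ be the set of vertices of $D$ over which $S_D$ has at least $i$ vertices. Then $\delta(S_D)\ge\sum_i\delta(Y_i)$. Writing $e(\cdot,\cdot)$ for the number of edges between two sets, ownership gives $\delta(S_G)\ge e(S_G,S_D)\ge0$. By (2),
$$e(S_D,S_A)\le\sum_i\min(|Y_i|,2\ell)\le\delta(S_D).$$
It follows that $\delta(S_A)\le\delta(S)<\ell$. So $S_A$ is a forest with at most $\ell-2$ vertices.

Consequently, the edges from $S_D$ to the rest of $S$ start over at most $\ell-1$ of the vertices $z_j$. Therefore
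$$\delta(S)\ge\delta(S_G)+\delta(S_A)+\sum_i\Big(\delta(Y_i)-\min(|Y_i|,\ell-1)\Big).$$
Every term on the right is nonnegative. Thus $\delta(S_G)<\ell$ and $\delta(Y_1)<2\ell$.

The second inequality makes $Y_1$ a forest with fewer than $2\ell$ vertices, so each of its components contains at most one $z_j$. Each component of $S_D$ maps locally injectively into this forest. It is therefore a tree that maps injectively, and it has at most one edge to the rest of $S$. Hence every cycle of $S$ lies in $S_G$, and $S_G$ is dense. □

### 4.5. The Hard Sentence

In each body of $\Gamma$, choose an interior vertex, its *test vertex*, and one incident edge, its *test edge*.

The sentence $\phi$ uses unary predicates to divide the domain into four parts:

- one element for each vertex of $A$;
- elements lying over vertices of $D$;
- elements with a type in $\Gamma$;
- *dummies*.

The last two parts form the *core*. A symmetric relation $E$ makes the core a graph in which dummies are isolated. Elements inherit the terms hub, token, colour and test vertex from their types. Hubs of type $o$ are *sites*. Predicates are required to be false wherever we give them no role.

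**(C1) Hubs.** The type map is a homomorphism to $\Gamma$. A hub has at most one neighbour of each adjacent hub type, and exactly one unless it is a site. Every token has exactly one hub neighbour.

The hubs thus form paths of length $L$ between sites. If a path over cycle $c$ leads from $x$ to $y$, we call $y$ the *$c$-successor* of $x$, and $x$ the *$c$-predecessor* of $y$.

**(C2) Tokens.** Exactly one site, the *origin*, has no predecessor. A site without a $c$-predecessor has no tokens of colour $c$. At a site with a $c$-predecessor, exactly one token of colour $c$ is marked *fresh*.

Let $K$ be the link of the arc $uv$ and colour $c$. An element is *$K$-active* if its type is in $K\setminus T$, or if it is a token of colour $c$ whose hub has an edge over $uv$. There is one exception: fresh tokens are not $K$-active when $uv$ is the last arc of cycle $c$.

**(C3) Links.** A $K$-active element of type $a$ has exactly one neighbour of each type adjacent to $a$ in $K$. These neighbours are hubs or are $K$-active.

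**(C4) Shape.** A site and its 1-successor either both have a 2-successor or both lack one. Two labels $\mathit{Diag}$ and $\mathit{Next}$ on sites obey these rules:

- $\mathit{Next}$ holds exactly at the 1-successors of $\mathit{Diag}$ sites.
- $\mathit{Diag}$ holds exactly at the origin and at the 2-successors of $\mathit{Next}$ sites.
- A $\mathit{Diag}$ site has both kinds of successor or neither.

**(C5) Tiles.** Every site carries one tile from $\Sigma$, horizontally compatible with that of its 1-successor and vertically compatible with that of its 2-successor. Each site without a 2-predecessor also carries one number $j\in[4]$ and has tile $\sigma_j$. The origin has number 1, consecutive numbers form one of the pairs 12, 23, 33, 34, 44, and a numbered site without a 1-successor has number 4. An auxiliary relation is a bijection between the dummies and the sites numbered 3.

**(C6) Cover.** An auxiliary relation makes the elements over $D$ a cover of $D$. Each port has one index in $[k]$. For each index, another relation restricts to a bijection between the core and the ports with that index.

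These conditions can be written in $\mathbf C^2$. To compare a site with its successor, we let each intermediate hub copy the labels of the hub before it, including a label recording the existence of a 2-successor. The copies are uniquely determined.

We call a structure on $[n]$ satisfying (C1)–(C6) a *frame*. By (C1) and (C3), its core is an unfolding, with dummies given an arbitrary type. The sentence has two more conditions, which use the constants
$$\beta=e(D)-|D|+1,\qquad \gamma=\beta+2+|\Sigma|.$$

**(C7) The relation $R$.** A unary predicate $\mathit{Keep}$ selects some of the test vertices. Delete from the core the test edge at each unselected test vertex. Then $R$ is the completion of the resulting unfolding, with the cover and ports given by (C6).

**(C8) Multiplicities.** For new binary predicates $Z_1,\dots,Z_\gamma$,
$$\forall x:\ \mathit{Keep}(x)\leftrightarrow\exists y:\big(Z_1(x,y)\vee\dots\vee Z_\gamma(x,y)\big).$$

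Condition (C7) is in $\mathbf C^2$, since "$x$ owns fewer than $i$ edges" needs one counting quantifier. This completes the definition of $\phi$.

A test edge of a frame is *open* if it lies in no copy of a body. A frame is *closed* if it has no open test edge.

**Lemma 6.** *The sentences $\phi\wedge\mathsf{Sparse}_{k,\ell,t}(R)$ and $\phi\wedge\mathsf{Tight}_{k,\ell,t}(R)$ have the same models. Their number on $[n]$ is congruent modulo $2^{\gamma n}$ to the number of closed frames.*

*Proof.* Each copy of a body contains exactly one test edge. By Lemma 5, either axiom therefore holds exactly when every kept test edge is open. In (C8), each selected element has $2^{\gamma n}-1$ choices, and every other element has one. A frame with $j$ open test edges thus extends to
$$\big(1+(2^{\gamma n}-1)\big)^j=2^{\gamma nj}$$
models. □

**Lemma 7.** *Given $p,q\ge1$ in unary, one can compute in polynomial time a domain size $n=O((p+q)^3)$ and a positive integer $M$ such that there are exactly $M\cdot\tau(p,q)$ closed frames on $[n]$. The exponent of 2 in $M$ is at most $(\beta+2)n$.*

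*Proof.* We first determine the closed frames and then count them.

*Links give bijections.* Let $B$ be a body of a link $K$. By (C3), the $K$-active elements with types in $B\setminus\Lambda$ form a cover of $B\setminus\Lambda$. That graph is connected by Lemma 2(3), so each component of the cover contains a test vertex. In a closed frame, this vertex lies in a copy of $B$. Since non-hubs have at most one neighbour of each type, the non-hub part of the copy is the entire component. Hence every $K$-active element with type in $B$ lies in exactly one copy of $B$.

Let $xy$ be a hub edge over the arc of $K$, and start at a $K$-active token of $x$. Its copy of $B_1$ leads to an element of type $a_1$ adjacent to $x$. That element's copy of $B_2$ leads to one of type $a_2$ adjacent to $x$, and so on. The middle body passes from $x$ to $y$, the only neighbour of $x$ with that type. The last body ends at a $K$-active token of $y$.

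This process is reversible. So the $K$-active tokens of $x$ and $y$ are in bijection, with each matched pair joined by its own copy of $K$. Conversely, any such family of bijections and copies satisfies (C3) and leaves no test edge open.

*Tokens give coordinates.* Let $h_c(x)$ be the number of tokens of colour $c$ at the hub $x$. Along a hub edge, $h_c$ increases by one over the last arc of cycle $c$, and is otherwise unchanged. Passing from a site to its $c$-successor therefore adds the $c$-th unit vector to $(h_1,h_2)$. By (C2), a site has a $c$-predecessor exactly when $h_c>0$.

Distinct sites have distinct coordinates, by induction on $h_1+h_2$. Only the origin has coordinates $(0,0)$. Two sites with equal coordinates and $h_c>0$ have $c$-predecessors with equal coordinates. These coincide, and hence so do the two sites.

The sites thus form a downward-closed subset of $\mathbb N^2$, with the successor relations of the grid. The first rule of (C4) makes this subset a rectangle. The other rules put $\mathit{Diag}$ exactly on the sites $(i,i)$ and make the rectangle a square, say of side $N$. By (C5), the square carries a tiling as in Theorem 2, for some $p,q\ge1$ with $p+q+2=N$.

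*The domain size determines $p$ and $q$.* The number $\nu(N)$ of non-dummy core elements depends only on $N$. It is $O(N^3)$ and is computable in polynomial time. The domain has size
$$n=|A|+(1+k|D|)\,(\nu(N)+p).$$
Since $\nu(N+1)-\nu(N)\ge2N+1>p$, distinct pairs $(p,q)$ give distinct values of $n$.

*Counting.* Fix a tiling, and let $s=k(\nu(N)+p)$. Number the tokens of each colour at each hub, and number the elements over each vertex of $D$ other than $z_0$. Every element then has a canonical name. Hubs are named by their position, the other link elements by their type and starting token, dummies by their sites, and ports by their pairs $(x,i)$.

A numbered closed frame is specified by the following independent choices:

- a bijection from the names to $[n]$;
- for each hub edge from $x$ to $y$ and each colour $c$, the token bijection, together with the fresh token if the edge lies over the last arc of cycle $c$, in $h_c(y)!$ ways in either case;
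- a perfect matching over each edge of $D$, in $s!$ ways.

Each frame has $(s!)^{|D|-1}\prod_{y,c}h_c(y)!$ numberings. The origin has no tokens. Sites with both coordinates positive have two incoming hub edges, and all remaining hubs have one. The number of closed frames for the tiling is therefore
$$M=n!\,(s!)^{\beta}\prod_{i,j=1}^{N-1}i!\,j!.$$
The exponent of 2 in $a!$ is at most $a$. Both $s$ and $\sum_{i,j}(i+j)$ are at most $n$, the latter because it counts tokens. This gives the stated bound. □

Combining Lemmas 6 and 7 gives our main result.

**Theorem 4.** *Let $k\ge2$, $\ell>2k$ and $(k-1)t\ge\ell-1$. There is a $\mathbf C^2$ sentence $\phi$ such that computing*
$$\mathsf{FOMC}(\phi\wedge\mathsf{Sparse}_{k,\ell,t}(R),n)=\mathsf{FOMC}(\phi\wedge\mathsf{Tight}_{k,\ell,t}(R),n)$$
*is $\#\mathsf P_1$-complete.*

*Proof.* Given $p$ and $q$, compute $n$ and $M$ as in Lemma 7. By Lemma 6, one oracle call gives $M\tau(p,q)$ modulo $2^{\gamma n}$. Dividing out the power of two in $M$ and inverting its odd part gives $\tau(p,q)$ modulo $2^{|\Sigma|n}$. This determines $\tau(p,q)$, because
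$$\tau(p,q)\le|\Sigma|^{N^2}<2^{|\Sigma|n}.$$
Hardness now follows from Theorem 2.

For membership in $\#\mathsf P_1$, guess a structure and check it. Sparsity is decidable in polynomial time by minimizing the submodular function $\delta$ over the supersets of each $t$-element set. □

### 4.6. A Matching Upper Bound

We now show that the hypothesis $\ell>2k$ cannot be weakened. Let $k\ge1$, $0\le\ell\le2k$ and $t=3$.

For an edge set $J$, let $V(J)$ be its set of endpoints and put $\delta(J)=k|V(J)|-|J|$. Three or more vertices spanning at most one edge never violate the count. So a graph is sparse exactly when every set of at least two of its edges has $\delta\ge\ell$.

A *circuit* is a minimal non-sparse edge set. A circuit has $\delta\le\ell-1$, while each of its nonempty proper subsets has
$$\delta\ge\min(\ell,2k-1)\ge\ell-1.$$

Take one variable $x_e$ for each pair $e$ of vertices, and let
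$$P_V=\sum_{J\subseteq\binom V2\text{ sparse}}\ \prod_{e\in J}x_e.$$
These polynomials have constant term 1, so they have inverses and logarithms as formal power series.

**Lemma 8.** *For $|V|\ge3$, the polynomial $P_V$ consists of the terms of total degree at most $k|V|-\ell$ in*
$$\prod_{U\subsetneq V}P_U^{\,(-1)^{|V\setminus U|+1}}.$$

*Proof.* Consider a monomial that occurs in $\log P_V$, and suppose that its set $J$ of variables has at least two elements. Set all variables outside $J$ to zero. If $J$ split into two nonempty parts with no circuit in $J$ meeting both, then $P_V$ would factor over the parts. Its logarithm would not contain the monomial. So there is no such split.

We can therefore start from one circuit $I\subseteq J$ and exhaust $J$ by repeatedly adding a circuit $C\subseteq J$ that meets both $I$ and $J\setminus I$. At each step,
$$\delta(I\cup C)\le\delta(I)+\delta(C)-\delta(I\cap C)\le\delta(I).$$
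Hence $\delta(J)\le\ell-1$, and the monomial has degree greater than $k|V(J)|-\ell$.

The polynomial $P_U$ is obtained from $P_V$ by setting the variables outside $\binom U2$ to zero. By inclusion–exclusion,
$$\sum_{U\subseteq V}(-1)^{|V\setminus U|}\log P_U$$
consists of the monomials of $\log P_V$ with $V(J)=V$. All of these have degree greater than $k|V|-\ell$. Exponentiating shows that $P_V$ agrees with the stated product up to that degree, and $P_V$ has no higher terms. □

**Theorem 5.** *Let $k\ge1$ and $0\le\ell\le2k$, and let $\eta$ be a $\mathbf C^2$ sentence, possibly with cardinality constraints. Then $\eta\wedge\mathsf{Sparse}_{k,\ell,3}(R)$ and $\eta\wedge\mathsf{Tight}_{k,\ell,3}(R)$ are domain-liftable.*

*Proof.* By Theorem 1, we may assume that $\eta=\forall x\forall y:\psi(x,y)$. As in [1, Lemma 1], we sum over the polynomially many vectors of cell (1-type) cardinalities. Given the cells, each pair of elements contributes a weight that depends only on its two cells and on whether it is an $R$-edge. It therefore suffices to count sparse graphs by their numbers of edges between each pair of cells. The tight graphs are those with $kn-\ell$ edges in total.

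These counts are the coefficients of $P_{[n]}$ after we identify the variables belonging to each pair of cells. Only a constant number of variables remain, and $P_U$ now depends only on the cell cardinalities of $U$. Lemma 8 is then a recurrence on polynomially many polynomials, with the cases $|U|\le2$ as initial values.

Equal factors are grouped using exponents of absolute value at most $2^n$, and are evaluated by repeated squaring of truncated series. All coefficients of $P_U$ lie in $[0,2^{n^2})$, so we may compute modulo $2^{n^2}$. The whole computation takes polynomial time. □

## 5. Applications

A minimally rigid generic framework on at least $d$ points in $\mathbb R^d$ satisfies *Maxwell's count* [7]. That is, its graph is tight for $k=d$, $\ell=\binom{d+1}2$ and $t=\max(d,3)$. The case $d=1$ is the tree axiom.

**Corollary 1.** *Adding Maxwell's count in dimension $d$ to $\mathbf C^2$ preserves domain-liftability for $d\le3$. For every $d\ge4$, it makes FOMC $\#\mathsf P_1$-complete for some $\mathbf C^2$ sentence.*

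*Proof.* We have $\binom{d+1}2\le2d$ exactly when $d\le3$. For $d\ge4$ we also have $(d-1)d\ge\binom{d+1}2-1$. Apply Theorems 4 and 5. □

**Example 1.** The threshold is already visible for $k=2$. For $(k,\ell,t)=(2,4,3)$, with all variables equal to $x$, we have $P_{[2]}=1+x$ and $P_{[3]}=1+3x+3x^2$. Truncating $P_{[3]}^4/P_{[2]}^6$ gives
$$P_{[4]}=1+6x+15x^2+16x^3+3x^4,$$
whose last term counts the three 4-cycles. For $(2,5,4)$, a 4-cycle violates the count, but the union of two 4-cycles sharing an edge has $\delta=5$. The argument of Lemma 8 fails at this configuration, and Theorem 4 applies.

## 6. Discussion

The approach in [1] rests on Kirchhoff's theorem, and its limits are discussed there through the Tutte polynomial. One might therefore expect tractability to follow matroid structure, which sparse graphs have for $\ell<2k$ [6]. The true boundary lies one step further, and includes non-matroidal counts such as $(3,6)$.

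Several cases are not covered. We have not treated $\ell\le2k$ with cutoffs above three, or non-integer $k$. The hard sentences are very large, so Theorem 4 does not settle the complexity of counting tight graphs with no further constraint when $\ell>2k$. Finally, Maxwell's count characterizes minimal rigidity only for $d\le2$. Whether generic rigidity in $\mathbb R^3$ is itself a liftable axiom remains open here.

## 7. Conclusion

We proved that sparsity and tightness axioms with $\ell>2k$ make unweighted model counting in $\mathbf C^2$ $\#\mathsf P_1$-complete, for every cutoff under which all forests are sparse. With the usual cutoff, the same axioms are domain-liftable for $\ell\le2k$. Unless $\#\mathsf P_1\subseteq\mathsf{FP}$, this is exactly how far the tree axiom extends within this family.
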